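\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\title{Beyond the rank spread condition:\\ sharp width thresholds for matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas showed that if positive semi-definite measurements $A_i$ have linearly independent ranges, then the gradient flow on $X=UU^\top$ generically fits the data, whatever the number $k$ of columns of $U$. We determine how far this extends, in terms of the defect $d=\sum_i\rank A_i-\rank\sum_iA_i$. There are no spurious local minima when $k>d$. When $k\le d$ they can capture most small initial states, even if the data determine a unique matrix of rank one. For generic data with $d\geq 2$, one column can be saved and, in general, no more. For $q>n\geq2$ generic phaseless measurements of a vector in $\R^n$, we find the exact threshold: it is $\max\{2,\min\{n,\,q-n,\,r(q)\}\}$, where $r(q)\sim\sqrt{2q}$ is the Barvinok--Pataki rank. We also obtain optimal, dimension-free rank bounds for feasible matrices and for nuclear norm minimizers.
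\end{abstract}

\section{Introduction}

A theory of implicit regularization has to explain two things: why training fits the data, and which of the many fitting models it returns. In matrix factorization, the data are positive semi-definite (psd) matrices $A_1,\ldots,A_q\in\R^{n\times n}$ and labels $y_i=\tr(A_iX^*)$, where $X^*$ is psd. Training is the flow
\begin{equation}\label{eq:flow}
\dot U=-\grad J_k(U),\qquad J_k(U)=\frac14\sum_{i=1}^q\big(\tr(A_iUU^\top)-y_i\big)^2,\qquad U\in\R^{n\times k}.
\end{equation}
We call $k$ the \emph{width}. Gunasekar et al.~\cite{gunasekar} conjectured that, from small initial states, the flow selects a solution of
\[
\oR:\quad \min_{X\succeq0}\ \tr X\quad\mbox{s.t. }\tr(A_iX)=y_i,\quad i=1,\ldots,q.
\]
The conjecture fails in general~\cite{li}; see also~\cite{razin}.

Belabbas~\cite{belabbas} studied it under the \emph{rank spread condition}, which asks that the ranges of the $A_i$ be linearly independent. Two facts carry his analysis. First, at \emph{every} width, the flow converges generically to a feasible point~\cite[Th.~9, Cor.~10]{belabbas}. Second, if the spectrum of $\sum_i A_i$ is moreover \emph{tame}, that is, of the form $\{\alpha,\beta,\ldots,\beta,0,\ldots,0\}$ with $\alpha>\beta>0$, then $\oR$ has a minimizer of rank one~\cite[Th.~26]{belabbas}.

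\paragraph{The question and our approach}
The conclusion of~\cite{belabbas} suggests that overlapping ranges can be accommodated, at the cost of longer computations. We show that both facts fail at the first linear relation between the ranges, and we find their optimal replacements. Roughly, each relation costs one column.

The general guarantees available for such problems come from the study of the Burer--Monteiro method~\cite{bm}. Let $r(q)$ be the largest integer $r$ with $r(r+1)/2\le q$. A feasible system has a solution of rank at most $r(q)$~\cite{barvinok,pataki}. A width of this order excludes spurious local minima after a generic perturbation of the cost~\cite{bvb,bbjn,dulee}, but not without one~\cite{bbjn,ocarroll}. For linear costs, Waldspurger and Waters~\cite{ww} showed that $r(q)$ is the exact generic threshold for a large class of constraints. For psd measurements, McRae~\cite{mcrae} obtains much smaller widths, under conditions which ensure that $X^*$ is recoverable. Our upper bounds assume neither recoverability nor any isometry property, and they do not grow with $n$ or $q$. For example, for any $n+2$ rank one measurements spanning $\R^n$, three columns suffice, and generically two do. The bounds of Barvinok--Pataki type ask for about $\sqrt{2n}$.

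Dimension-free bounds have recently been studied for a different objective, a linear cost over a product of spheres. Wu~\cite{wu} shows that twice the rank-width of the cost is a sufficient width, and a threshold in terms of the rank of the cost is the subject of~\cite{costrank}. The feasible set is a product of spheres when the rank spread condition holds. We therefore claim no novelty for the case $d=0$ of Theorem~\ref{th:rank} below.

We borrow three ideas. The example of Section~\ref{sec:all} is a variant of one in~\cite{bbjn}, which uses indefinite measurements. The bound involving $r(q)$ adapts an argument of~\cite{ww}. The certificates of Sections~\ref{sec:robust} and~\ref{sec:reg} are psd stress matrices in the sense of rigidity theory~\cite{connelly}.

\section{The rank spread defect: towards sharp thresholds}

\subsection{Defect and traps}

\begin{definition}[Defect]
The \textbf{defect} of $A_1,\ldots,A_q$ is
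\[
d:=\sum_{i=1}^q\rank A_i-\rank\sum_{i=1}^qA_i .
\]
\end{definition}

This is the dimension of the space of relations $\sum_iz_i=0$ with $z_i\in\range A_i$. The rank spread condition is $d=0$. If $A_i=a_ia_i^\top$ and the nonzero vectors $a_i$ span $\R^n$, then $d=q-n$. Padding the $A_i$ with zero rows and columns does not change $d$, so all our examples can be placed in the underdetermined regime $q\le n$ of~\cite{belabbas}.

\begin{definition}[Benign functions and traps]
The function $J_k$ is \textbf{benign} if its Hessian has a negative eigenvalue at every critical point where $J_k>0$. A \textbf{trap} is a local minimum where $J_k>0$.
\end{definition}

We write $\varphi_\infty(U_0)$ for the limit of~\eqref{eq:flow} started at $U_0$. If $J_k$ is benign, this limit is feasible for almost every $U_0$. If $J_k$ has a trap, the limit is infeasible on a nonempty open set of initial states. Both facts are recalled in Section~\ref{sec:background}.

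\subsection{The thresholds}

\begin{theorem}[Arbitrary data]\label{th:all}\leavevmode
\begin{enumerate}
\item If $k>d$ or $k\ge n$, then $J_k$ is benign.
\item Whenever $1\le k\le\min\{d,n-1\}$, there are $n+d$ rank one measurements spanning $\R^n$, with positive labels given by an $X^*$ of rank one, for which $J_k$ has a trap.
\end{enumerate}
\end{theorem}

The case $k\ge n$ is classical. Neither a small initial state nor a tame spectrum lowers the threshold $d+1$.

\begin{theorem}[Small initial states]\label{th:small}
Let $d\ge1$ and $\eta>0$. There are rank one measurements in $\R^{d+1}$ of defect $d$, and positive labels, with the following properties.
\begin{enumerate}
\item The spectrum of $\sum_iA_i$ is $\{\alpha,2,\ldots,2\}$ with $\alpha>2$, and no $A_i$ annihilates its leading eigenvector.
\item The only feasible psd matrix is $X^*$, and it has rank one. For $k>d$, $U(t)U(t)^\top\to X^*$ from almost every initial state.
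\item Let $k\le d$ and let $U_0$ be standard Gaussian. With probability at least $1-\eta$, and with probability one if $k=1$, the limit $\bar U=\lim_{\delta\to0^+}\varphi_\infty(\delta U_0)$ exists, is a trap, and satisfies $X^*\bar U=0$.
\end{enumerate}
\end{theorem}

Item 1 is the tame spectrum assumption of~\cite{belabbas} with only its rank spread requirement removed.

For $d\geq2$, traps at width exactly $d$ turn out to be exceptional. To state this, fix $r_1,\ldots,r_q\in\{1,\ldots,n\}$, set $m=\sum_ir_i$, and parametrize the data by
\begin{equation}\label{eq:B}
B=[B_1\ \cdots\ B_q]\in\R^{n\times m},\qquad B_i\in\R^{n\times r_i},\qquad A_i=B_iB_i^\top,\qquad y_i=\tr(A_iX^*).
\end{equation}
For almost every $B$ the defect is $\max\{m-n,0\}$.

\begin{theorem}[Generic data]\label{th:generic}
Fix a psd matrix $X^*\ne0$.
\begin{enumerate}
\item If $k\ge\max\{m-n,2\}$ or $k\ge r(q)$, then $J_k$ is benign for almost every $B$.
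\item Let $r_1=\cdots=r_q=\rank X^*=1$ and $q>n\ge2$. If $k=1$ or $k<\min\{n,q-n,r(q)\}$, then $J_k$ has a trap for all $B$ in a nonempty open set.
\item In item 2, let $k\ge2$, and let $\eta>0$ and an absolutely continuous law for $U(0)$ be given. For a suitable $X^*$ of rank one, the open set can be chosen so that the limit of the flow is infeasible with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

For phase retrieval, the upper and lower bounds above match for all values of the parameters.

\begin{corollary}[Phase retrieval]\label{cor:pr}
Let $q>n\ge2$ and $0\neq z\in\R^n$, and set $A_i=a_ia_i^\top$, $y_i=(a_i^\top z)^2$. Then $J_k$ is free of traps
\begin{align*}
&\mbox{for every spanning family $(a_i)$}&&\mbox{if and only if}\quad k\ge\min\{n,\ q-n+1\};\\
&\mbox{for almost every family $(a_i)$}&&\mbox{if and only if}\quad k\ge\max\big\{2,\ \min\{n,\ q-n,\ r(q)\}\big\}.
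\end{align*}
\end{corollary}

The generic statement has consequences for all data.

\begin{theorem}[Rank of solutions]\label{th:rank}
Let the $A_i$ have defect $d$.
\begin{enumerate}
\item If $k\ge\max\{d,2\}$, every connected component of every set $\{J_k\le c\}$ contains a zero of $J_k$. In particular, there is a feasible psd matrix of rank at most $\max\{d,2\}$. This bound is attained for each $d\ge1$.
\item Let $s$ be the number of eigenvalues of $\sum_iA_i$, with multiplicity, that exceed its smallest positive eigenvalue. If $d+s\ge2$, then $\oR$ has a minimizer of rank at most $d+s$.
\item For all $d\geq 0$ and $s\ge1$ with $d+s\ge2$, and all $\alpha>1$, there are data of defect $d$ such that $\sum_iA_i$ has $s$ eigenvalues equal to $\alpha$ and the others equal to $1$, and $\oR$ has a unique minimizer, of rank $d+s$.
\end{enumerate}
\end{theorem}

For a tame spectrum, rank one must thus be replaced by rank $d+1$, however large the spectral gap.

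The proofs proceed as follows.
\begin{enumerate}
\item We show that an infeasible critical point has index at least $k-d$ (\emph{Lem.~\ref{lem:index}}). We then follow the flow on an example that has traps when $k\le d$.
\item We show that, for generic data at width $d$, a second-order critical point that is infeasible would use up all the relations between the ranges (\emph{Lem.~\ref{lem:structure}}).
\item We rule this out by counting negative squares. The count is exactly tight, and a trace inequality settles the case of equality (\emph{Lem.~\ref{lem:core}}).
\item We build stable traps from the vertices and edge midpoints of a simplex (\emph{Lem.~\ref{lem:design} and~\ref{lem:segment}}).
\item We pass from generic to arbitrary data, and treat the trace as one more measurement.
\end{enumerate}

\section{Background and notation}\label{sec:background}

\paragraph{Problem set-up}
We use the Frobenius inner product and norm. Set $\rho_i=\tr(A_iUU^\top)-y_i$ and $S=\sum_i\rho_iA_i$. Then $\grad J_k=SU$, and the Hessian is the quadratic form
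\begin{equation}\label{eq:hess}
H(\Delta)=\tr(\Delta^\top S\Delta)+2\sum_{i=1}^q\langle A_iU,\Delta\rangle^2 .
\end{equation}
The \emph{index} of a critical point is the number of negative eigenvalues of $H$. We call $\cI=\{i\mid\rho_i\ne0\}$ the \emph{active set}.

At a critical point $\langle S,UU^\top\rangle=0$, and hence $\langle S,X^*\rangle=-\sum_i\rho_i^2$. Since $X^*$ is psd, every critical point with $J_k>0$ admits
\begin{equation}\label{eq:z}
z\in\R^n\quad\mbox{with}\quad z^\top Sz<0 .
\end{equation}

\paragraph{Standard facts}
The function $J_k$ depends only on the projection of the columns of $U$ onto $\range\sum_iA_i$, and it is a proper function of that projection. The orthogonal component is constant along the flow. Trajectories are therefore bounded. We use the following results.
\begin{enumerate}
\item[(F1)] A bounded gradient trajectory of a real analytic function converges to a critical point, by the \L ojasiewicz inequality. Every local minimum of such a function is Lyapunov stable~\cite{absil}.
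\item[(F2)] Let $g$ be a $C^1$ map with everywhere invertible derivative. The points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus larger than one form a null set~\cite{lee}. We apply this to the time-one map of the flow: if $J_k$ is benign, almost every trajectory converges to a zero of $J_k$.
\item[(F3)] If $0$ is a regular value of a smooth map $(x,b)\mapsto F(x,b)$, then it is a regular value of $F(\cdot,b)$ for almost every $b$~\cite[Ch.~2]{gp}.
\end{enumerate}

\section{The threshold for arbitrary data}\label{sec:all}

\paragraph{A lower bound on the index}
The natural descent directions are the matrices $zw^\top$, with $z$ as in~\eqref{eq:z}. We choose $w$ so that the active measurements do not change to first order. We then correct the inactive ones in directions which $S$ annihilates.

Let $U$ be a critical point with $J_k(U)>0$. Let $\Pi$ be the orthogonal projection onto $\bigcap_{i\in\cI}\ker A_i$, and set
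\[
\Omega=\Big\{(\mu_j)_{j\notin\cI}\ \Big|\ \Pi\sum_{j\notin\cI}\mu_jA_jU=0\Big\}.
\]
Since $\Omega$ is a real vector space, it has an element $\mu$ whose support contains the supports of all its elements. Define
\[
W=\{w\in\R^k\mid A_iUw=0\mbox{ for all }i\in\cI\cup\supp\mu\}.
\]

\begin{lemma}\label{lem:index}
The index of $U$ is at least $\dim W$, and $\dim W\ge\max\{k-d,\ k-\rank U\}$.
\end{lemma}

\begin{proof}
Clearly $\ker U\subseteq W$. With $z_i$ ranging over $\range A_i$, let
\[
N=\Big\{(z_i)_{i\in\cI}\ \Big|\ \sum_{i\in\cI}z_i=0\Big\},\qquad
N'=\Big\{(z_j)_{j\notin\cI}\ \Big|\ \Pi\sum_{j\notin\cI}z_j=0\Big\}.
\]
The kernel of $\Pi$ is $\sum_{i\in\cI}\range A_i$. Hence
\[
\dim N=\sum_{i\in\cI}\rank A_i-\dim\ker\Pi,\qquad
\dim N'=\sum_{j\notin\cI}\rank A_j-\Big(\rank\sum_{i=1}^q A_i-\dim\ker\Pi\Big),
\]
and these add up to $d$. Because $SU=0$ and $\mu\in\Omega$, the linear map
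\[
w\mapsto\big((\rho_iA_iUw)_{i\in\cI},\ (\mu_jA_jUw)_{j\notin\cI}\big)
\]
takes values in $N\oplus N'$. Its kernel is $W$, so $\dim W\ge k-d$.

Let $z$ be as in~\eqref{eq:z}. For $w\in W$, the vector $c(w)=(z^\top A_jUw)_{j\notin\cI}$ vanishes on $\supp\mu$, and is thus orthogonal to $\Omega$. The adjoint of the map
\begin{equation}\label{eq:corr}
\R^{n\times k}\ni\Xi\mapsto\big(\langle A_jU,\Pi\Xi\rangle\big)_{j\notin\cI}
\end{equation}
has kernel $\Omega$, so the image of~\eqref{eq:corr} is $\Omega^\perp$. Choose a preimage $\Xi(w)$ of $c(w)$, depending linearly on $w$, and set $\Delta(w)=zw^\top-\Pi\Xi(w)$.

We have $\langle A_jU,\Delta(w)\rangle=0$ for $j\notin\cI$ by construction. The same holds for $i\in\cI$, because $A_iUw=0$ and $A_i\Pi=0$. Since also $S\Pi=0$, Eq.~\eqref{eq:hess} gives
\[
H(\Delta(w))=\|w\|^2\,z^\top Sz ,
\]
which is negative definite on $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}, item 1]
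For $k>d$, apply Lemma~\ref{lem:index}. For $k\ge n$, note that $SU=0$ and $S\ne0$ force $\rank U<n\le k$, so the lemma applies again.
\end{proof}

\paragraph{An example with traps}
Let $h\ge1$ and $\varepsilon,\lambda>0$, and let $e_0,\ldots,e_h$ be the canonical basis of $\R^{h+1}$. Take $X^*=\varepsilon^{-2}e_0e_0^\top$ and the $2h+1$ measurement vectors
\begin{equation}\label{eq:example}
e_j+\varepsilon e_0,\quad e_j-\varepsilon e_0\quad(1\le j\le h),\qquad\varepsilon\lambda^{1/4}e_0 .
\end{equation}
The defect is $h$. The last label is $\sqrt\lambda$ and the others are $1$. In the variables $p_j=U^\top e_j$ and $\tau=\varepsilon U^\top e_0$, and with $\sigma_j=\|p_j\|^2+\|\tau\|^2-1$,
\begin{equation}\label{eq:Jex}
J_k=\frac12\sum_{j=1}^h\sigma_j^2+2\sum_{j=1}^h(p_j^\top\tau)^2+\frac\lambda4\big(\|\tau\|^2-1\big)^2 .
\end{equation}
At any width, $J_k=0$ forces $\|\tau\|=1$ and then $p_j=0$ for all $j$. So $X^*$ is the only feasible psd matrix. Furthermore,
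\begin{equation}\label{eq:lower}
J_k-\frac\lambda4\ \ge\ \frac12\sum_j\sigma_j^2+2\,\tau^\top\Big(\sum_jp_jp_j^\top-\frac\lambda4I\Big)\tau .
\end{equation}
Hence every point satisfying
\begin{equation}\label{eq:trap}
\tau=0,\qquad\|p_1\|=\cdots=\|p_h\|=1,\qquad\sum_jp_jp_j^\top\succ\frac\lambda4I
\end{equation}
is a trap, with value $\lambda/4$.

\begin{proof}[Proof of Theorem~\ref{th:all}, item 2]
Take $h=k$ and $\varepsilon=\lambda=1$. An orthonormal basis $p_1,\ldots,p_k$, with $\tau=0$, satisfies~\eqref{eq:trap}. Replace the measurement vector $e_0$ by $d-k+1$ copies of $(d-k+1)^{-1/4}e_0$, which leaves $J_k$ unchanged.

Now add $n-k-1$ coordinates, and measure each new basis vector $e_l$ with label $1$. This adds the terms $\frac14(\|U^\top e_l\|^2-1)^2$, in separate variables, so we still have a trap when the new rows are unit vectors. There are $2k+(d-k+1)+(n-k-1)=n+d$ measurements. The labels are those of the rank one matrix generated by $e_0+\sum_le_l$.
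\end{proof}

\paragraph{The flow from a small initial state}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Use~\eqref{eq:example} with $h=d$ and $0<\lambda<1$. Choose $\varepsilon$ so that
\[
\kappa:=\varepsilon^2(2d+\lambda)\ <\ 2\ <\ \varepsilon^2(2d+\sqrt\lambda)=:\alpha .
\]
Then $\sum_iA_i=\diag(\alpha,2,\ldots,2)$, and item 1 holds. Item 2 follows from~\eqref{eq:Jex}, Theorem~\ref{th:all} and (F2).

For item 3, the flow reads
\[
\dot p_j=-2\sigma_jp_j-4(p_j^\top\tau)\tau,\qquad
\dot\tau=-\varepsilon^2\Big(2\sum_j\sigma_j\tau+4\sum_j(p_j^\top\tau)p_j+\lambda(\|\tau\|^2-1)\tau\Big).
\]
Fix $U_0$ with nonzero rows and start at $\delta U_0$. Below, $C$ denotes constants independent of $\delta$, and limits are taken as $\delta\to0$.

Since $\sigma_j\ge-1$, we have $\tau^\top\dot\tau\le\kappa\|\tau\|^2$, and thus $\|\tau(t)\|\le C\delta e^{\kappa t}$. Pick $\theta\in(1/2,1/\kappa)$ and set $T=\theta\log(1/\delta)$. Then
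\begin{equation}\label{eq:tausmall}
\tau(T)\to0\qquad\mbox{and}\qquad\int_0^T\|\tau\|^2dt\le C\delta^{2-2\kappa\theta}\to0 .
\end{equation}

Along the trajectory, $p_j$ solves a homogeneous linear equation, so it never vanishes. The unit vector $\hat p_j=p_j/\|p_j\|$ moves at speed at most $4\|\tau\|^2$. Hence $\hat p_j(T)\to\hat p_j(0)$, and the latter does not depend on $\delta$. The function $\zeta_j=\|p_j\|^{-2}$ satisfies
\[
\dot\zeta_j=4-4(1-g_j)\zeta_j,\qquad g_j=\|\tau\|^2+2(\hat p_j^\top\tau)^2\in[0,3\|\tau\|^2].
\]
Variation of constants and~\eqref{eq:tausmall} give
\[
\zeta_j(T)=(1+o(1))\big(\zeta_j(0)e^{-4T}+1-e^{-4T}\big).
\]
As $\zeta_j(0)e^{-4T}=C\delta^{4\theta-2}\to0$, we get $\zeta_j(T)\to1$. Thus $U(T)$ tends to the point $\bar U$ given by $\tau=0$ and $p_j=\hat p_j(0)$. It satisfies $X^*\bar U=0$.

Suppose that $\sum_j\hat p_j(0)\hat p_j(0)^\top\succ\frac\lambda4I$. Then $\bar U$ is a trap by~\eqref{eq:trap}. It is Lyapunov stable by (F1), so $\varphi_\infty(\delta U_0)=\varphi_\infty(U(T))\to\bar U$.

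For Gaussian $U_0$, the $\hat p_j(0)$ are $d$ independent uniform unit vectors in $\R^k$. They span $\R^k$ almost surely when $k\le d$. For $\lambda$ small enough, the supposition therefore holds with probability at least $1-\eta$ for each $k\le d$. For $k=1$ it reads $d>\lambda/4$, which is always true.
\end{proof}

\section{Generic data and the critical width}\label{sec:generic}

We now prove item 1 of Theorem~\ref{th:generic}. If $m\le n$, the defect is generically zero and Theorem~\ref{th:all} applies. We thus assume that $d=m-n\ge1$.

Let $E_i\in\R^{m\times m}$ be the coordinate projection onto the $i$th block in~\eqref{eq:B}. As in the normal form of~\cite{belabbas}, set
\[
x=B^\top U,\qquad D=\sum_i\rho_iE_i,\qquad\mbox{so that}\quad S=BDB^\top .
\]
The difference is that the columns of $x$ are now confined to $\range B^\top$, which has codimension $d$. The point $U$ is critical exactly when the columns of $Dx$ lie in $\ker B$. We call a critical point \emph{bad} if $J_k>0$ and $H\succeq0$ there.

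\paragraph{The structure of bad points}

\begin{lemma}\label{lem:structure}
For almost every $B$, any $n$ columns of $B$ are independent, and at every bad point
\begin{enumerate}
\item the columns of the $B_i$, $i\in\cI$, span $\R^n$;
\item $\rank U=\rank Dx=k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside a proper algebraic subset, any $n$ columns of $B$ are independent and $B_i^\top X^*B_j\ne0$ for all $i,j$.

Fix a nonempty proper subset $\cI\subset\{1,\ldots,q\}$ and the blocks $B_i$, $i\in\cI$. Let $\mathcal L=\{U\mid B_i^\top U=0,\ i\in\cI\}$. For $U\in\mathcal L$ and $j\notin\cI$, the gradient of $\rho_j$ with respect to $B_j$ is $2(UU^\top-X^*)B_j$. It is nonzero, since its product with $B_i^\top$, $i\in\cI$, is $-2B_i^\top X^*B_j$. Also, $\rho_j$ depends on no other block. So $(U,(B_j)_{j\notin\cI})\mapsto(\rho_j)_{j\notin\cI}$ is a submersion. By (F3) and Fubini's theorem, for almost every $B$ and all such $\cI$,
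\begin{equation}\label{eq:regular}
0\mbox{ is a regular value of }\ \mathcal L\ni U\mapsto(\rho_j)_{j\notin\cI}.
\end{equation}

Let $U$ be a bad point with active set $\cI$. By Lemma~\ref{lem:index}, $W=0$ and $\rank U=k$. Suppose that $Dx=0$. Then $A_iU=0$ for $i\in\cI$. By~\eqref{eq:regular} the map~\eqref{eq:corr} is onto, so $\Omega=0$; this is trivially true if every index is active. Hence $W=\R^k$, a contradiction.

So some column of $Dx$ is a nonzero element of $\ker B$. It has at least $n+1$ nonzero entries, all in active blocks, which proves item 1. If $Dxw=0$, then $B_i^\top Uw=0$ for all $i\in\cI$. By item 1, $Uw=0$, and thus $w=0$.
\end{proof}

\paragraph{Counting negative squares}
The next lemma saves one column. It is false for $k=1$, which is the reason for the number $2$ in our thresholds.

\begin{lemma}\label{lem:core}
Let $k\ge2$. Let $x\in\R^{m\times k}$ have rank $k$ and no zero row, and let $D=\sum_i\rho_iE_i$ be invertible, with $x^\top Dx=0$. Set $V=\{\xi\in\R^m\mid x^\top D\xi=0\}$, and assume that $\xi^\top D\xi<0$ for some $\xi\in V$. Then the form
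\[
\mathcal H(\Delta)=\tr(\Delta^\top D\Delta)+2\sum_i\langle E_ix,\Delta\rangle^2
\]
takes a negative value on the space $V^k$ of $m\times k$ matrices with columns in $V$.
\end{lemma}

\begin{proof}
Assume to the contrary that $\mathcal H\ge0$ on $V^k$. Let $\nu$ be the number of negative diagonal entries of $D$, and let $\nu'\le\nu$ be the number of indices $i$ with $\rho_i<0$. The form $D$ is non-positive on the $(k+1)$-dimensional space spanned by $\xi$ and the columns of $x$. Hence $\nu\ge k+1$.

\emph{Step 1: reduction to a subspace.} The bilinear form $[\Delta,\Delta']=\tr(\Delta^\top D\Delta')$ on $\R^{m\times k}$ is non-degenerate and has $\nu k$ negative squares. Set $M_i=x^\top E_ix$ and $t_i=\tr M_i>0$. The matrices $E_ix$ are mutually orthogonal for this form, and $[E_ix,E_ix]=\rho_it_i\ne0$. Their orthogonal complement
\[
\cT=\{\Delta\mid\langle E_ix,\Delta\rangle=0,\ i=1,\ldots,q\}
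\]
is thus non-degenerate, with $\nu k-\nu'$ negative squares.

For $L\in\R^{k\times k}$, the projection of $xL$ onto $\cT$ is
\[
\pi(L)=xL-\sum_i\frac{\langle M_i,L\rangle}{t_i}E_ix .
\]
Since $[xL,xL]=0$, we have
\begin{equation}\label{eq:psi}
[\pi(L),\pi(L)]=-\psi(L),\qquad\psi(L):=\sum_i\frac{\rho_i}{t_i}\langle M_i,L\rangle^2 .
\end{equation}
Let $F$ be the image of $\pi$. As $\pi(I)=0$, we have $\dim F\le k^2-1$. For $\Delta\in\cT$, $[\pi(L),\Delta]=\tr(L^\top x^\top D\Delta)$. The orthogonal complement of $F$ in $\cT$ is therefore $F^\perp=\cT\cap V^k$. On this space $[\Delta,\Delta]=\mathcal H(\Delta)\ge0$.

\emph{Step 2: the count is tight.} A negative definite subspace of $\cT$ meets $F^\perp$ trivially, and $F^\perp$ has codimension $\dim F$ in $\cT$. Consequently
\[
k^2-1\ \le\ \nu(k-1)\ \le\ \nu k-\nu'\ \le\ \dim F\ \le\ k^2-1 .
\]
Equality holds throughout. In particular $\nu=\nu'$. Each block with $\rho_i<0$ thus has a single row, and its $M_i$ has rank one.

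Moreover, $\dim F^\perp$ equals the number of positive squares of $\cT$, so no non-negative subspace of $\cT$ has larger dimension. If some $\Delta\in F$ had $[\Delta,\Delta]>0$, then $F^\perp\oplus\R\Delta$ would be such a subspace. By~\eqref{eq:psi}, $\psi$ is therefore positive semi-definite.

\emph{Step 3: the trace of $\psi$.} Since $M_i$ is psd, $\|M_i\|\le t_i$, with equality when $M_i$ has rank one. The trace of $\psi$ for the Frobenius inner product is thus
\[
\sum_i\frac{\rho_i}{t_i}\|M_i\|^2\ \le\ \sum_i\rho_it_i=\tr(x^\top Dx)=0 .
\]
Hence $\psi=0$, and by polarization $F\subseteq F^\perp=\cT\cap V^k$.

Let $\Delta\in F$. Then $\mathcal H(\Delta)=0$, so $\Delta$ lies in the kernel of the semi-definite form $\mathcal H|_{V^k}$. Since $\Delta\in\cT$, this means that $[\Delta,\Delta']=0$ for all $\Delta'\in V^k$. The $D$-orthogonal complement of $V$ is the column span of $x$. Thus $\Delta=xL$ for some $L$, and $\Delta\in\cT$ gives $\langle M_i,L\rangle=0$ for all $i$.

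Because $\dim F=k^2-1$, the $M_i$ span a line. One of them has rank one, so $x^\top x=\sum_iM_i$ has rank one. This contradicts $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}, item 1]
Take $B$ as in Lemma~\ref{lem:structure}, and suppose that $U$ is a bad point.

\emph{The case $k\ge\max\{d,2\}$.} By Theorem~\ref{th:all}, $k=d$. The columns of $Dx$ then span $\ker B$, so that
\[
\range B^\top=\{\xi\mid x^\top D\xi=0\}=V .
\]
In particular $x^\top Dx=0$. Each column of $B$ is a linear combination of the others, so no coordinate vanishes identically on $\ker B$. Thus $Dx$ has no zero row: $D$ is invertible and $x$ has no zero row.

With $z$ as in~\eqref{eq:z}, the vector $\xi=B^\top z\in V$ satisfies $\xi^\top D\xi<0$. Finally, $H(\Delta)=\mathcal H(B^\top\Delta)$. Lemma~\ref{lem:core} now contradicts $H\succeq0$.

\emph{The case $k\ge r(q)$.} Here we adapt the use of Sard's theorem in~\cite{ww}. Let $\cM$ be the manifold of psd matrices of rank $k$, and define $f_B$ on $\cM$ by $f_B(UU^\top)=J_k(U)$. The pairs $(X,B)$ for which the columns of the active blocks span $\R^n$ form an open set. We claim that on this set the derivative of $df_B(X)\in T_X^*\cM$ with respect to $B$ is onto.

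Let $Y\in T_X\cM$ be annihilated by the image of this derivative. Then $B$ is a stationary point of $\sum_i\rho_i\tr(B_i^\top YB_i)$, where $\rho_i=\tr(B_i^\top(X-X^*)B_i)$. That is,
\[
\tr(B_i^\top YB_i)\,(X-X^*)B_i+\rho_iYB_i=0,\qquad i=1,\ldots,q.
\]
The inner product with $B_i$ gives $\rho_i\tr(B_i^\top YB_i)=0$. For active $i$ we deduce that $YB_i=0$. Hence $Y=0$, which proves the claim.

By (F3), applied in countably many charts, we may assume that all critical points of $f_B$ in this open set are non-degenerate. Lemma~\ref{lem:structure} shows that $UU^\top$ is one of them. As $H\succeq0$, it follows that $H(\Delta)>0$ whenever $U\Delta^\top+\Delta U^\top\ne0$.

Consider $\Delta=UL+zw^\top$, with $L$ symmetric and $z$ as in~\eqref{eq:z}. Since $SU=0$ and $Sz\neq0$, the matrix $[U\ z]$ has independent columns. So $U\Delta^\top+\Delta U^\top\ne0$ unless $(L,w)=0$. The pairs $(L,w)$ form a space of dimension $(k+1)(k+2)/2-1\ge q$. The $q$ equations $\langle A_iU,\Delta\rangle=0$ are linearly dependent, because $\sum_i\rho_iA_iU=0$. They thus have a solution $(L,w)\ne0$. For it, $H(\Delta)=\|w\|^2z^\top Sz\le0$, a contradiction.
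\end{proof}

\section{Traps that survive perturbation}\label{sec:robust}

We first build data whose feasible set is a segment, with one end of rank one, the other of rank $k$, and an interior of rank $k+1$. At width $k$ the two ends are disconnected. We then make the end of rank $k$ slightly infeasible.

\paragraph{A configuration on the sphere}

\begin{lemma}\label{lem:design}
Let $k\ge2$ and $q\ge(k+1)(k+2)/2$. There are unit vectors $u_1,\ldots,u_q\in\R^k$ and nonzero weights $\omega_i$, exactly $k+1$ of them negative, such that the vectors $\tilde u_i=(u_i,1)\in\R^{k+1}$ satisfy:
\begin{enumerate}
\item $\sum_i\omega_i\tilde u_i\tilde u_i^\top=0$;
\item a symmetric matrix $M$ with $\tilde u_i^\top M\tilde u_i=0$ for all $i$ is a multiple of $\diag(I_k,-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_0,\ldots,v_k$ be the vertices of a regular simplex inscribed in the unit sphere. For $i\ne j$, $\|v_i+v_j\|=\ell:=\sqrt{2-2/k}\ge1$. Give each $v_i$ the weight $-1/(k+1)$, and each $(v_i+v_j)/\ell$, $i<j$, the weight $2/(k(k+1))$. These are $(k+1)(k+2)/2$ points. For larger $q$, repeat one point of the second family and divide its weight among the copies.

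Both families are invariant under the symmetry group of the simplex, which acts irreducibly on $\R^k$. The uniform measures on them therefore both have mean zero and second moment $I/k$. This gives item 1.

For item 2, add a multiple of $\diag(I_k,-1)$ to make the last diagonal entry of $M$ zero. The quadratic function becomes $u^\top Lu+w^\top u$, with $L$ symmetric. Set $L_{ij}=v_i^\top Lv_j$ and $w_i=w^\top v_i$, so that $\sum_jL_{ij}=0$ and $\sum_iw_i=0$. Vanishing on the two families means that
\[
L_{ii}=-w_i,\qquad 2L_{ij}=(1-\ell)(w_i+w_j)\quad(i\ne j).
\]
Summing over $j\ne i$ gives $2w_i=(1-\ell)(k-1)w_i$. Since $\ell\ge1$, all $w_i$ vanish, and then so do all $L_{ij}$. Thus $w=0$ and $L=0$.
\end{proof}

\paragraph{A segment of feasible matrices}

\begin{lemma}\label{lem:segment}
Let $2\le k<\min\{n,q-n,r(q)\}$, and let $u_i,\omega_i$ be as in Lemma~\ref{lem:design}. There are vectors $a_i=(u_i,1,b_i)$ spanning $\R^n$ such that $S_0=\sum_i\omega_ia_ia_i^\top$ is psd, and the psd solutions of $a_i^\top Xa_i=1$, $i=1,\ldots,q$, are exactly
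\[
X=\diag(tI_k,\ 1-t,\ 0),\qquad0\le t\le1 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\diag(\omega_1,\ldots,\omega_q)$, and let $\Theta\in\R^{q\times(k+1)}$ have rows $\tilde u_i^\top$. Then $\Theta$ has rank $k+1$ and $\Theta^\top\Gamma\Theta=0$. The space $K=\{\xi\mid\Theta^\top\Gamma\xi=0\}$ has dimension $q-k-1$ and contains $\range\Theta$.

If $\xi\in K\setminus\range\Theta$, then $\xi^\top\Gamma\xi>0$. Otherwise $\Gamma$ would be non-positive on a space of dimension $k+2$, whereas it is invertible and has only $k+1$ negative entries.

Since $k+1\le n\le q-k-1$, we can extend $\Theta$ to a $q\times n$ matrix with independent columns in $K$. Let $a_i^\top$ be its rows. Then $S_0=\diag(0_{k+1},S_1)$ with $S_1\succ0$; the second block is absent if $n=k+1$.

A psd solution $X$ satisfies $\langle S_0,X\rangle=\sum_i\omega_i=0$, so it is supported on its leading block of size $k+1$. By item 2 of Lemma~\ref{lem:design}, this block differs from $\diag(0_k,1)$ by a multiple of $\diag(I_k,-1)$. Conversely, all the matrices in the statement are solutions.
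\end{proof}

\paragraph{From the segment to a trap}

\begin{proof}[Proof of Theorem~\ref{th:generic}, items 2 and 3]
For invertible $P$, replacing $(a_i,X^*)$ by $(P^\top a_i,P^{-1}X^*P^{-\top})$ replaces $J_k(U)$ by $J_k(PU)$. It thus suffices to prove item 2 for one $X^*$ of rank one.

For $k=1$, the trap built in the proof of Theorem~\ref{th:all}, with $d=q-n$, is a strict local minimum by~\eqref{eq:lower}. All nearby data then have a trap close to it.

Let $k\ge2$. Take the $a_i$ of Lemma~\ref{lem:segment}, and let $e=e_{k+1}$ and $X^*=ee^\top$. Denote the corresponding function $J_k$ by $J^0$. By that lemma, its zero set consists of the set $\{UU^\top=X^*\}$ and the compact set
\[
O=\{U\mid UU^\top=\diag(I_k,0)\},
\]
on which $U^\top e=0$. Number the points so that $\omega_1<0$. Choose a compact neighborhood $\cN$ of $O$ that contains no other zero of $J^0$, and on which $X=UU^\top$ satisfies $a_1^\top Xe<1$ and $e^\top Xe<1$. Let $c=\min_{\partial\cN}J^0>0$.

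Replace $a_1$ by $a_1+\gamma e$ with $\gamma>0$, keeping $X^*$. The label $y_1$ becomes $(1+\gamma)^2$, and the new residuals satisfy
\[
\sum_i\omega_i\rho_i=\langle S_0,X\rangle+|\omega_1|\Big(2\gamma(1-a_1^\top Xe)+\gamma^2(1-e^\top Xe)\Big)>0\quad\mbox{on }\cN .
\]
For small $\gamma$, the new function $J$ therefore satisfies
\begin{equation}\label{eq:open}
J>0\quad\mbox{and}\quad|J-J^0|<c/3\qquad\mbox{on }\cN .
\end{equation}
Since $\cN$ is compact, \eqref{eq:open} is an open condition on the measurement vectors. It implies that $J<c/3$ on $O$ and $J>2c/3$ on $\partial\cN$. The minimum of $J$ over $\cN$ is thus attained at an interior point, which is a trap. This proves item 2.

For item 3, let $P_\varepsilon=\diag(I_k,\varepsilon I_{n-k})$. Use the measurement vectors $P_\varepsilon a_i$ and $X^*=\varepsilon^{-2}ee^\top$. The variable $Z=P_\varepsilon U$ then obeys
\begin{equation}\label{eq:Z}
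\dot Z=-P_\varepsilon^2\grad J(Z),\qquad Z(0)=P_\varepsilon U(0).
\end{equation}
This equation also makes sense for $\varepsilon=0$ and $J=J^0$. In that case the last $n-k$ rows of $Z$ vanish, and its leading $k\times k$ block $Y$ follows the gradient flow of $\frac14\sum_i(\|Y^\top u_i\|^2-1)^2$. This function is benign by Theorem~\ref{th:all}. Its zeros satisfy $YY^\top=I$ by Lemma~\ref{lem:design}. Hence $Z(t)$ converges almost surely to a point of $O$.

There is thus a time $T$ at which $Z(T)$ lies, with probability greater than $1-\eta$, in the open set
\[
G=\{Z\in\operatorname{int}\cN\mid J^0(Z)<c/3\}.
\]
By continuous dependence on parameters and Fatou's lemma, this probability is lower semicontinuous in $\varepsilon$ and in the measurement vectors. It remains greater than $1-\eta$ for some fixed $\varepsilon>0$ and all vectors close enough to the unperturbed ones. Among these is a nonempty open set on which~\eqref{eq:open} holds.

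For such data, $J<2c/3$ on $G$ and $J>2c/3$ on $\partial\cN$. Since $J$ does not increase along~\eqref{eq:Z}, a trajectory that enters $G$ never leaves $\cN$. As $J>0$ on $\cN$, its limit is infeasible.
\end{proof}

Corollary~\ref{cor:pr} follows from Theorems~\ref{th:all} and~\ref{th:generic}, together with the change of variables at the start of the last proof.

\section{Consequences for the regularization problem}\label{sec:reg}

We now prove Theorem~\ref{th:rank}. Compressing a psd matrix to $\range\sum_iA_i$ preserves its measurements, and increases neither its trace nor its rank. The sublevel sets of $J_k$ are products of those of the compressed problem with a vector space. For the upper bounds we may therefore assume that $\sum_iA_i\succ0$, and that no $A_i$ is zero. Then $J_k$ is proper, and we can write the data as in~\eqref{eq:B} with $r_i=\rank A_i$ and $d=m-n$.

\paragraph{Sublevel sets}
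Let $k\ge\max\{d,2\}$. If $X^*=0$, the sublevel sets are star-shaped about the zero $U=0$, and there is nothing to prove. Otherwise, suppose that a component $K$ of $\{J_k\le c\}$ contains no zero of $J_k$. The sublevel set is compact and semi-algebraic, so it has finitely many components. Hence $K$ has a compact neighborhood $\cN$ that meets no other component, and
\[
0<\min_{\cN}J_k<\min_{\partial\cN}J_k .
\]
These inequalities persist under small perturbations of $B$. They yield a trap for an open set of $B$, which contradicts Theorem~\ref{th:generic}. This proves item 1, apart from the claim that the bound is attained.

\paragraph{The trace as a measurement}
Let $\beta$ be the smallest eigenvalue of $\sum_{i\le q}A_i$, and set $A_{q+1}=\sum_{i\le q}A_i-\beta I$. This matrix is psd of rank $s$, so the extended family has defect $d+s$. Every feasible $X$ satisfies
\[
\beta\tr X=\sum_{i\le q}y_i-\tr(A_{q+1}X).
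\]
Apply item 1 to the extended family, with labels given by a minimizer of $\oR$. We obtain a feasible matrix with the same trace and with rank at most $d+s$. This proves item 2.

\paragraph{The bounds are attained}
For $d=1$, the vectors $e_1$, $e_2$, $e_1+e_2$, with all labels equal to $1$, admit a solution of rank two and none of rank one.

Now let $d,s\ge0$ with $r=d+s\ge2$, and set $n=r(r+1)/2$. Choose $u_1,\ldots,u_n\in\R^r$ such that the $u_lu_l^\top$ span the symmetric matrices. After a linear change of variables, $\sum_lu_lu_l^\top=I$. The matrix $Y\in\R^{n\times r}$ with rows $u_l^\top$ then has orthonormal columns $Y_1,\ldots,Y_r$. Take the measurements
\[
e_le_l^\top\quad(1\le l\le n),\qquad Y_jY_j^\top\quad(1\le j\le d),
\]
with labels given by $YY^\top$. We denote them by $\hat A_i$. Their defect is $d$.

Set $P=\sum_{j>d}Y_jY_j^\top$. A feasible psd matrix $\hat X$ has trace $r$, so
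\begin{equation}\label{eq:cert}
s-\tr(P\hat X)=\tr\big((I-YY^\top)\hat X\big)\ge0 .
\end{equation}
Equality forces $\hat X=YMY^\top$ for a symmetric $M$. The diagonal constraints $u_l^\top Mu_l=\|u_l\|^2$ then give $M=I$. If $s=0$, equality always holds. The only feasible matrix then has rank $d$, which completes item 1.

If $s\ge1$, let $\gamma=1-1/\alpha$ and
\[
C=\sum_i\hat A_i-\gamma P=I+\sum_{j\le d}Y_jY_j^\top-\gamma P\succ0 .
\]
Set $A_i=C^{-1/2}\hat A_iC^{-1/2}$ and keep the labels. The defect is still $d$, and $\sum_iA_i=I+(\alpha-1)P$ has the required spectrum. The feasible matrices are $X=C^{1/2}\hat XC^{1/2}$, and
\[
\tr X=\sum_iy_i-\gamma\tr(P\hat X).
\]
By~\eqref{eq:cert}, the unique minimizer corresponds to $\hat X=YY^\top$, and it has rank $d+s$. This proves item 3.\qed

\section{Conclusion}

The rank spread condition is the case $d=0$ of a hierarchy that can be described exactly. Width $d+1$ is what is needed to exclude all traps. For $d\ge2$, width $d$ is what is needed to exclude traps generically, and to guarantee that a solution exists. Under a tame spectrum, rank $d+1$ is what is needed to reach the least nuclear norm.

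\paragraph{What remains open?}
Our results say when the flow fits the data, and when a given width can represent a minimizer of $\oR$. They do not say which feasible point is selected above the threshold. The lower bounds use measurements of rank one, and we do not know the exact generic threshold for other prescribed ranks $r_i$. Finally, for Gaussian measurement vectors, Corollary~\ref{cor:pr} determines when the probability of a trap is zero. It gives no estimate of that probability when it is positive.

\end{document}
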